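# MODEL VALIDATION WHEN THE OBJECTIVE IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A staff estimates and tests possibly misspecified models, and a policymaker best responds to its forecasts. The staff never observes his payoff, which combines a private cost of policy with fixed, unknown weights on observed targets. We show that a modified Cho–Kasa validation process nevertheless selects the best model. The staff perturbs its coefficients, uses the perturbation as an instrument, and shades its forecast toward a benchmark as evidence accumulates against the model. For bounded, smooth, nondegenerate economies with independent shocks across rounds, we derive the long-run distribution of models and coefficients as the perturbations vanish. If the gain then goes to zero, each model in a finite class has a large deviations rate function equal to twice the largest welfare improvement it can deliver over the benchmark. For linear forecasts of one target, we also show that the instrumental variables score supplies the only first-order moment conditions that optimal coefficients always satisfy.

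JEL Classification Numbers: C12, C26, D83, E59

*All models are wrong, but some are useful.* – Box (1979)

## 1. Introduction

Can an institution find its most useful model by examining forecast errors? Cho and Kasa (2015) study an institution that tries. It updates a model with a constant gain, tests it continually, and draws a replacement after each rejection. They argue that the model with the largest large deviations rate function comes to be used almost always. That model need not be a good one. In one of their applications it delivers the Ramsey policy, and in the other it is the worse of two alternatives.

The obvious remedy is to select models by their payoffs. Following Sims (2002), Cho and Kasa explain why this is hard: the people who test models often do not know the goals and constraints of the people who use them. This leaves open whether any validation process can reliably produce good policy under such a division of labor.

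We construct one. The true economy may be unrelated to every model in the class, policy may respond to unobserved variables that also affect outcomes, and a model may have many self-confirming equilibria. The main restrictions are that the policymaker's weights on observed targets stay fixed, that his shocks are independent across rounds, and that the economy is bounded, smooth and nondegenerate. With vanishing experiments and then a small gain, the rate function of model $i$ in a finite class is

$$V_i=2(W_i^*-W_0).$$

Here $W_i^*$ is the highest true welfare obtainable from model $i$, allowing averages with a fixed benchmark forecast, and $W_0$ is welfare under the benchmark. The staff observes neither number.

**1.1. A Motivating Example.** A policymaker chooses $a\in\{0,1\}$. Acting costs $\omega$, which he alone observes and which is uniform on $[0,1]$. The outcome is $y=a\,m(\omega)$ plus bounded noise, where the unknown benefit is

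$$m(\omega)=\omega-(\omega-.2)(\omega-.4)(\omega-.8).$$

The staff's model says that the benefit is a constant, $b$. The policymaker therefore acts when $\omega<b$, and welfare is $W(b)=\int_0^b(m(\omega)-\omega)\,d\omega$. It has a local maximum at $.2$ and its global maximum at $.8$.

The least squares self-confirming equilibrium is $b\approx.09$. A randomized trial of the policy would give $b\approx.50$. Suppose instead that the staff randomizes its *report*, announcing $b+\delta\xi$ with $\xi=\pm1$. Then

$$E[\xi(y-ba)]=\tfrac12\int_{b-\delta}^{b+\delta}(m(\omega)-b)\,d\omega=\delta W'(b)+o(\delta).$$

An orthogonality condition has measured marginal welfare without any data on costs. It cannot, on its own, distinguish $.2$ from $.8$. We will show that the escape dynamics can.

**1.2. Lessons.** The example generalizes in three steps. First, the covariance between a model's forecast error and the staff's own perturbation is proportional to the gradient of welfare. Second, dividing this score by the mean squared forecast error makes the cost of an escape proportional to the welfare it sacrifices. Third, rejecting every model at the same benchmark makes these costs comparable across models.

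Section 2 discusses these ideas, and Section 3 defines the process. Section 4 states the main results. Section 5 shows what fails when the ingredients are changed. Section 6 applies the results to Sargent's (1999) Phillips curve. Section 7 reviews related work and Section 8 concludes. Longer proofs are in the appendices.

## 2. Overview

**2.1. What the Staff Does Not Know.** The policymaker's payoff is $c(\omega,a)+v\cdot y$. The staff does not know $c$, $v$, the feasible set or the distribution of $\omega$. Linearity in $y$ is a matter of listing the targets. If $y$ contains unemployment and its square, every quadratic loss in unemployment is covered.

**2.2. The Restriction Being Tested.** If a model correctly describes the effects of policy, its mean forecast error does not change when the staff randomly alters its advice. Our score tests this implication. It is a test of the policy invariance demanded by Lucas (1976), and is related to super exogeneity in Engle, Hendry and Richard (1983).

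**2.3. Scope.** We change the score and the rejection rule of Cho and Kasa, so our theorems are not about their original procedure. We also take experiments to zero faster than any exponential in the inverse gain. The results concern long-run frequencies, and convergence can be very slow. Finally, the dominant model need not forecast well. The score ignores errors that have no bearing on welfare.

## 3. A General Framework

**3.1. The Economy.** In round $n$ a shock $\omega_n$ is drawn, of which a part $x_n=x(\omega_n)$ is public. The staff reports a forecast function $f_n(x,a)\in\mathbb R^k$. The policymaker takes it at face value and chooses

$$a_n\in\arg\max_{a\in A(\omega_n)}\ c(\omega_n,a)+v\cdot f_n(x_n,a),\qquad |v|=1. \tag{3.1}$$

We assume that a maximizer exists. Ties are broken by a fixed measurable rule that depends only on $\omega_n$ and the maximand. An outcome $y_n\in\mathbb R^k$ follows, and the payoff is $c(\omega_n,a_n)+v\cdot y_n$. The staff observes $(x_n,a_n,y_n)$.

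The parameter $\delta>0$ will be the size of the staff's experiments.

**Assumption 3.1.** *The shocks are identically distributed, and $\omega_n$ is independent of the past and of the staff's current random draws. Given everything up to the choice of $a_n$, the law of $y_n$ is within $\delta^2$, in total variation, of a fixed kernel $K(\cdot\mid\omega_n,a_n,f_n)$. Outcomes, costs and forecasts are uniformly bounded on feasible policies.*

The report may affect outcomes directly, for instance through public expectations. In a static economy the total variation error is zero.

The error term admits some dynamic economies. Let $a$ be a policy rule and $f(x,a)$ the predicted steady-state mean of the targets. If the economy is uniformly ergodic, uniformly over shocks, rules and reports, the condition holds when $y_n$ is recorded after a settling time of order $\log(1/\delta)$. Welfare then means steady-state welfare.

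Write $E_f$ for expectation under $K$ when $f$ is reported. Define

$$W(f)=E_f[c(\omega,a)+v\cdot y],\qquad M(g,f)=E_f\big[v\cdot(y-g(x,a))\big].$$

Thus $W(f)$ is true welfare, and $M(g,f)$ is the mean error of forecast $g$ while $f$ guides policy.

**3.2. The Model Class.** The class $\mathcal M$ is finite or countable. Model $i$ is a family of forecasts $f^i_\beta$, with coefficients scaled to lie in $[0,1]^{d_i}$. We allow $d_i=0$ and require $\sup_i d_i<\infty$. Fix any benchmark forecast $f^0$, and put

$$F^i_\theta=\alpha f^i_\beta+(1-\alpha)f^0,\qquad \theta=(\alpha,\beta)\in\Theta_i=[0,1]^{1+d_i}.$$

Let $W_i(\theta)=W(F^i_\theta)$, $W_i^*=\sup_{\Theta_i}W_i$ and $W_0=W(f^0)$. Then $W_i(0,\beta)=W_0$ for all $i$ and $\beta$.

The staff also fixes a bounded scalar function $\psi(x,a)$, and may append an add-factor $z\psi$ to its forecast, where $z\in\mathbb R^k$. Define

$$M_i(\theta,\theta',z)=M(F^i_\theta,\,F^i_{\theta'}+z\psi).$$

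Let $S_i(\theta,\theta',z)$ be the corresponding mean of the *squared* error, and let $\sigma_i^2(\theta)=S_i(\theta,\theta,0)$.

**Assumption 3.2.** *For some $\delta_0>0$, these objects are defined for $\theta,\theta'$ within $\delta_0$ of $\Theta_i$ and $|z|\le\delta_0$. Uniformly in $i$, the function $M_i$ is bounded in $C^2$, $S_i$ is Lipschitz, and $\sigma_i^2$ is bounded away from zero.*

By (3.1), policy depends on $z$ only through $t=v\cdot z$. Let $\Psi_i(\theta',t)$ be the resulting mean of $\psi(x,a)$. Revealed preference makes it nondecreasing in $t$. We require that the add-factor actually move policy.

**Assumption 3.3.** *For some $\kappa>0$, $\ \Psi_i(\theta',t)-\Psi_i(\theta',-t)\ge\kappa t$ for all $i$, $\theta'$ and $0\le t\le\delta_0$.*

If $v$ is known, as with one target of known sign, the staff can set $\psi=0$ and $\hat v_n=v$ below. Assumption 3.3 is then unnecessary.

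**3.3. Model Validation.** The staff chooses a gain $\epsilon$ and the experiment size $\delta$. It carries a model $i_n$, a vector $\theta_n$, and an estimate $s_n$ of the mean squared error, with $s_0=1$. Each round has three steps.

*(1) Report.* Draw $\xi_n$ uniformly from $\{-1,1\}^{1+d_{i_n}}$, and independently draw $\zeta_n$ uniformly from the unit sphere of $\mathbb R^k$. Report

$$f_n=F^{i_n}_{\theta_n+\delta\xi_n}+\delta\zeta_n\psi .$$

*(2) Update.* Let $\hat v_n$ be the unit vector in the direction of $\sum_{j<n}\zeta_j\psi(x_j,a_j)$, or any unit vector if this sum is zero. Compute

$$e_n=\hat v_n\cdot\big(y_n-F^{i_n}_{\theta_n}(x_n,a_n)\big),\qquad s_{n+1}=s_n+\sqrt\delta\,(e_n^2-s_n),$$

$$\theta_n^+=\theta_n+\epsilon\,\frac{(\delta\xi_n)\,e_n}{\max\{s_n,\epsilon\}}. \tag{3.2}$$

*(3) Test.* If the first coordinate $\alpha_n^+$ is positive, keep the model. Obtain $\theta_{n+1}$ by reflecting any coordinate of $\theta^+_n$ that has left $[0,1]$ back into it. If $\alpha_n^+\le0$, reject the model and select $i_{n+1}$ by any rule, possibly random and history dependent. Start the selected model at $\alpha=\sqrt\delta$, with a fresh uniform draw of $\beta$.

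Equation (3.2) is a recursive instrumental variables estimator with instrument $\delta\xi_n$. The quantity $1-\alpha_n$ is a reflected cumulative sum of scores, as in Page's (1954) test, and rejection occurs when it reaches one. The test asks whether the model deserves any weight against the benchmark, as in Davidson and MacKinnon (1981).

## 4. Analysis

**4.1. The Score Is Marginal Welfare.** We begin with a consequence of revealed preference.

**Proposition 4.1.** *For any two reports $f$ and $f'$,*

$$M(f',f')-M(f',f)\ \le\ W(f')-W(f)\ \le\ M(f,f')-M(f,f). \tag{4.1}$$

*Under Assumptions 3.1 and 3.2, the $W_i$ are uniformly bounded in $C^2$, and*

$$\nabla W_i(\theta)=\nabla_{\theta'}M_i(\theta,\theta',0)\big|_{\theta'=\theta}. \tag{4.2}$$

*Proof.* The policy chosen under $f$ maximizes $c+v\cdot f$ for every $\omega$. Hence

$$W(f')-M(f,f')=E_{f'}[c+v\cdot f]\le E_f[c+v\cdot f]=W(f)-M(f,f).$$

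This is the upper bound, and exchanging $f$ and $f'$ gives the lower bound. Now take $f=F^i_\theta$ and $f'=F^i_{\theta+h}$. Both bounds equal $h\cdot\nabla_{\theta'}M_i(\theta,\theta,0)+O(|h|^2)$. This proves (4.2), whose right side is uniformly bounded in $C^1$. □

As $\delta\to0$, the zeros of the normalized mean score are therefore the critical points of true welfare. These play the role of self-confirming equilibria. We must still determine how time is divided among them.

**4.2. The Long-Run Distribution.** Let $\nu_N(i)$ be the fraction of rejections before round $N$ that were followed by the selection of model $i$. Define a probability measure on models and coefficients by

$$\mu_N(i,d\theta)\ \propto\ \nu_N(i)\,\sigma_i^2(\theta)\,\exp\{2W_i(\theta)/\epsilon\}\,d\theta . \tag{4.3}$$

**Theorem 4.2.** *Under Assumptions 3.1–3.3 there are constants $C,\epsilon_0>0$, depending only on the dimensions and the bounds in those assumptions, with the following property. Suppose $\epsilon\le\epsilon_0$ and $e^{C/\epsilon}\delta^{1/4}\le1$. Then, for every selection rule and initial model and coefficients, rejections occur infinitely often almost surely. Moreover, if the functions $\varphi_i:\Theta_i\to[-1,1]$ are 1-Lipschitz, then almost surely*

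$$\limsup_{N\to\infty}\Big|\frac1N\sum_{n<N}\varphi_{i_n}(\theta_n)-\int\varphi\,d\mu_N\Big|\le e^{C/\epsilon}\delta^{1/4}.$$

*Proof.* See Appendices A and B. □

The factor $\nu_N(i)$ records how often theorists propose a model, and $\sigma_i^2$ records how badly it fits. Neither enters the exponent in (4.3).

To see why fit drops out, note that the update (3.2) has mean close to $\delta^2\epsilon\nabla W_i/\sigma_i^2$ and covariance close to $\delta^2\epsilon^2I/\sigma_i^2$. A poor fit reduces drift and diffusion in the same proportion. It slows the process without changing where it goes.

**4.3. Dominant Models.** Put $V_i=2(W_i^*-W_0)$ and $\underline\nu_i=\liminf_N\nu_N(i)$.

**Theorem 4.3.** *Maintain the hypotheses of Theorem 4.2, with $C$ enlarged if necessary.*

*(1) Almost surely, for every model $i$ with $\underline\nu_i>0$,*

$$\liminf_{N\to\infty}\frac1N\sum_{n<N}\big[c(\omega_n,a_n)+v\cdot y_n\big]\ \ge\ W_i^*-\frac\epsilon2\log\frac1{\underline\nu_i}-C\epsilon\log\frac1\epsilon-e^{C/\epsilon}\delta^{1/4}.$$

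*(2) Suppose $\mathcal M$ is finite and all post-rejection selection probabilities exceed a fixed positive constant. Let $\epsilon\to0$ with $\epsilon\log(1/\delta)\to\infty$. Let $p_i$ be any limit point, as $N\to\infty$, of the share of rounds using model $i$. Let $T_i$ be any limit point of its number of rounds in use per selection. Almost surely,*

$$T_i=\delta^{-3/2}\exp\Big\{\frac{V_i+o(1)}\epsilon\Big\},\qquad p_i=\exp\Big\{\frac{V_i-\max_jV_j+o(1)}\epsilon\Big\},$$

*where the $o(1)$ terms have deterministic bounds. For every $\eta>0$, the long-run share of rounds with $W_{i_n}(\theta_n)<\max_jW_j^*-\eta$ tends to zero.*

*Proof.* See Appendix C. □

Part (2) says that ranking models by durability is the same as ranking them by welfare. The calibration can be chosen without knowing the economy. For example, $\delta=\exp(-\epsilon^{-2})$ works.

Part (1) describes the balance between theory and evidence. A good model need only be proposed occasionally, since its rarity enters through a logarithm multiplied by the gain. The bound does not depend on how many bad models accompany it.

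## 5. The Limits of the Result

**5.1. The Score.** Could some other moment condition do the same job? Consider one target, $v=1$, and linear forecasts $f_b(a)=b\cdot a$. Here $a\in\mathbb R^d$, and $b$ lies in an open ball around $\beta$. Call an economy *smooth* if policies and outcomes are bounded and $b\mapsto E_b[h(a,y)]$ is $C^2$ for every smooth $h$.

If the staff reports $\beta+\delta\xi$, the mean of any smooth statistic of $(\xi,a,y)$ has, through first order in $\delta$, the form

$$\Gamma=E_\beta[g_0(a,y)]+\operatorname{div}_bE_b[g(a,y)]\big|_{b=\beta}.$$

The function $g_0$ is scalar and $g$ takes values in $\mathbb R^d$. Conventional moment conditions, which use no experiment, have $g=0$.

**Proposition 5.1.** *Let $g_0$ and $g$ be smooth. Suppose $\Gamma=0$ in every smooth economy in which $\beta$ uniquely maximizes welfare. Then $g_0=0$, and there is a fixed $\lambda\in\mathbb R^d$ such that $\Gamma=\lambda\cdot\nabla W(\beta)$ in every smooth economy.*

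*Proof.* See Appendix D. □

Every nontrivial conventional moment condition, including the least squares condition, is therefore violated by the best coefficients in some economy. Those that always hold are linear combinations of (4.2).

**5.2. The Weighting.** The right score is not enough for global selection.

**Proposition 5.2.** *Replace the factor $1/\max\{s_n,\epsilon\}$ in (3.2) by $w(\max\{s_n,\epsilon\})$, where $w$ is smooth and positive on $(0,\infty)$. If $s\,w(s)$ is not constant, there is a two-model economy satisfying Assumptions 3.1–3.3 in which, under uniform selection, the strictly worse model becomes dominant as $\delta\to0$ and then $\epsilon\to0$.*

*Proof.* See Appendix D. □

In particular, dividing by the standard error fails, as does omitting the normalization.

**5.3. Intermediate Forecasts.** A staff that only jumps between distant models cannot always rank them, whatever test it uses. Let $a\in\{0,1\}$, $c=-\omega a$, and $y=a/2$ plus independent noise. Two models put the effect of acting at $1/4$ and $3/4$.

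Take two densities for $\omega$ that agree, and are symmetric about $1/2$, outside $[1/3,2/3]$. Let their conditional means on that interval lie on opposite sides of $1/2$. If the reported effect never enters $(1/3,2/3)$, the data have the same law in both economies. Yet

$$W(3/4)-W(1/4)=E\big[(1/2-\omega)\mathbf 1\{1/4<\omega<3/4\}\big]$$

has opposite signs in the two. Shading toward a common benchmark supplies the missing reports.

**5.4. Fixed Weights.** If the weights on targets fluctuate privately, no procedure succeeds in every economy. Let $t=\pm1$ with equal probability, and let $u$ be independent and uniform on $[-2,2]$. Both are private. Let $a\in\{0,1\}$ and $y=ta$, and let the payoff be $(1+\eta t)(y-ua)$, with $\eta=\pm1/2$.

Given a reported effect $b$, the policymaker acts when $u<b$. The law of the data is thus independent of $\eta$. With $b$ truncated to $[-2,2]$, welfare is a constant minus $(b-\eta)^2/8$. The losses in the two economies sum to at least $1/16$ for every $b$. Over any horizon, every procedure therefore has an expected loss of at least $1/32$ per round in one of them.

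## 6. Applications

**6.1. The Conquest of Inflation.** In Sargent's economy the Bank sets an inflation target $a$, and

$$\pi=a+\varepsilon_2,\qquad u=u^*-\vartheta(\pi-a)+\varepsilon_1 .$$

Assume the shocks are i.i.d., bounded and centered, with a joint density. The Bank minimizes $E[(u-u^\circ)^2+\ell(\pi-\pi^\circ)^2]$. The staff does not know $u^\circ$, $\pi^\circ$ or $\ell>0$. The Ramsey policy is $a=\pi^\circ$.

Let $\mathcal M$ contain the Classical fit $u=\gamma_0+\gamma_1\pi$ and the Keynesian fit $\pi=\beta_0+\beta_1u$. Coefficients lie in boxes. The Classical box includes a zero slope, and the Keynesian box excludes $\beta_1=0$. Each fit gives a prediction $\hat u(a)$ that is affine in $a$, and forecasts $y=(u,u^2)$ by $(\hat u,\hat u^2)$. The benchmark is any fixed linear Phillips curve. Take $\psi=a$, and let the interval of feasible targets be large enough never to bind.

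**Proposition 6.1.** *With the selection probabilities and limit of Theorem 4.3(2), the long-run average of $(a_n-\pi^\circ)^2$ tends to zero.*

*Proof.* Up to a constant and a positive scale factor, expected payoff has the form of Section 3, with $v\propto(2u^\circ,-1)$ and $c\propto-\ell(a-\pi^\circ)^2$. For small $\delta_0$, the perceived objective is a uniformly strictly concave quadratic in $a$. Its maximizer is smooth in $(\theta',z)$ and has a positive derivative in $v\cdot z$. The forecast error is a nonconstant quadratic in $u$, which has a density, so $\sigma_i^2>0$. Assumptions 3.1–3.3 follow by compactness.

True expected payoff is a constant minus a positive multiple of $(a-\pi^\circ)^2$. The Classical fit attains the maximum at $\alpha=1$, $\gamma_1=0$. Apply Theorem 4.3(1) and the martingale strong law. □

With these two models and least squares validation, Cho and Kasa find that the high-inflation Keynesian equilibrium prevails. Here inflation is conquered without adding a natural rate model to the class.

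**6.2. The Opening Example.** Let the coefficient in Section 1.1 range over $[.1,.9]$, take $b=.5$ as the benchmark, and let the noise have positive variance. The weight $v=1$ is known, and Assumptions 3.1 and 3.2 hold. By Theorem 4.3, the reported benefit concentrates at $.8$. This remains true if the noise variance is any smooth positive function of $\omega$, including one that makes the model fit much better near $.2$.

## 7. Related Literature

The closest work is Cho and Kasa (2015), which builds on the escape dynamics of Sargent (1999) and Cho, Williams and Sargent (2002). We take from it the validation cycle, selection by rate functions, and the separation of testing from decision making. Kocherlakota (2007) also warns against choosing policy models by fit.

Later work selects among misspecified models in two ways. Esponda and Pouzo (2016) and Ba (2021) use likelihood, which need not favor good decisions. Fudenberg and Lanzani (2023) and He and Libgober (2020) let realized payoffs drive selection. We know of no earlier validation process that ranks misspecified models by welfare without observing payoffs.

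Kim and Perdomo (2022) construct a predictor that serves many objectives when decisions affect outcomes. Their learner is given a class of losses and data with randomly assigned decisions, and it builds a predictor rich enough for the task. Our staff cannot assign decisions and must work with the models it is given.

Several ingredients are familiar. Proposition 4.1 is an envelope argument, in the tradition of Milgrom and Segal (2002) and Chetty (2009). Cesa-Bianchi, Colomboni and Kasy (2025) use that logic to learn a tax rate without observing welfare. The fact that a local instrument identifies effects at the margin of indifference is central to Heckman and Vytlacil (2005).

Simultaneous random perturbation is due to Spall (1992). Maryak and Chin (2001) show that its noise can produce global optimization when the objective is measured, building on annealing results such as Gelfand and Mitter (1991). Scaling a stochastic gradient by its inverse noise covariance to approximate a target distribution appears in Ahn, Korattikara and Welling (2012). Our use of a Poisson equation to control time averages follows Mattingly, Stuart and Tretyakov (2010). The contributions here are the distribution (4.3) across models, its welfare consequences, and the converses of Section 5.

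## 8. Concluding Remarks

In the economies studied here, a staff can select the best model in the long run without being told what "best" means. The policymaker's responses to small changes in advice put the needed information into the forecast errors.

Two questions remain open. We have not treated the opposite order of limits, with a fixed experiment size and a vanishing gain. Nor have we treated a forward-looking policymaker who reoptimizes before the economy settles. His continuation values would act as unknown, changing weights, and Section 5.4 suggests that further structure would be needed.

## Appendix A. A Poisson Equation

In the appendices, $C$ is a constant depending only on the dimensions and assumed bounds, and $\Lambda$ is a quantity of the form $e^{C/\epsilon}$. Both may change from line to line. We take $\epsilon_0\le\min\{1/2,\inf\sigma_i^2\}$, so that $\Lambda$ absorbs constants and powers of $1/\epsilon$.

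Fix a model and drop its index. Reflect $\Theta$ across $\alpha=1$ and across the faces in the $\beta$ directions. This produces the smooth compact manifold with boundary $\Omega=[0,2]\times(\mathbb R/2\mathbb Z)^d$. Call a function on $\Omega$ *even* if it is invariant under these reflections. Let

$$Lg=\tfrac12\Delta g+\epsilon^{-1}\nabla W\cdot\nabla g .$$

**Lemma A.1.** *For Lipschitz $h$ on $\Theta$, there is an even $g\in C^{2,1/2}(\Omega)$ that vanishes on $\partial\Omega$ and solves $Lg=-h$ on $\Theta$. It satisfies $\|g\|_{2,1/2}\le\Lambda\|h\|_{0,1/2}$ and*

$$\int_{[0,1]^d}\partial_\alpha g(0,\beta)\,d\beta=2\int_\Theta h\,e^{2(W-W_0)/\epsilon}\,d\theta. \tag{A.1}$$

*Proof.* Let $X$ be the space of even $C^{2,1/2}$ functions vanishing on $\partial\Omega$, and $Y$ the space of even $C^{0,1/2}$ functions. By Schauder theory, the Dirichlet Laplacian is an isomorphism from $C^{2,1/2}$ functions with zero boundary values onto $C^{0,1/2}$ (Gilbarg and Trudinger 2001, Chapter 6). Uniqueness preserves evenness, so $\Delta:X\to Y$ is an isomorphism.

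The function $\nabla W\cdot\nabla g$, computed on $\Theta$ and extended evenly, has $Y$-norm at most $C\|g\|_{1,1/2}$. Hence $L:X\to Y$ is a compact perturbation of an isomorphism.

On $\Omega$, the operator $L$ has a bounded drift, so the maximum principle applies. Let $Q=1+2\epsilon^{-1}\sup|\nabla W|$. The function $e^{2Q}-e^{Q\alpha}$ is nonnegative, and its image under this differential operator is at most $-1/2$. Therefore

$$\|g\|_\infty\le2e^{2Q}\|Lg\|_\infty\qquad(g\in X).$$

Thus $L$ is injective, and by the Fredholm alternative it is onto. The Schauder estimate and interpolation give

$$\|g\|_{2,1/2}\le C\|h\|_{0,1/2}+C\epsilon^{-1}\|g\|_{1,1/2}\le C\|h\|_{0,1/2}+\tfrac12\|g\|_{2,1/2}+C\epsilon^{-5/2}\|g\|_\infty .$$

This proves the norm bound.

Finally, on $\Theta$,

$$\tfrac12\operatorname{div}\big(e^{2(W-W_0)/\epsilon}\nabla g\big)=-h\,e^{2(W-W_0)/\epsilon}.$$

By evenness, the normal derivative of $g$ vanishes on every face except $\alpha=0$. On that face $W=W_0$. The divergence theorem gives (A.1). □

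We regard $g$ as periodic in $\beta\in\mathbb R^d$. We also extend it to $\alpha\in[-1,0]$, increasing its $C^{2,1/2}$ norm by at most a constant factor.

## Appendix B. Proof of Theorem 4.2

Let $E_n$ be expectation given the history before the draws of round $n$. Write $\langle X\rangle_N=N^{-1}\sum_{n<N}X_n$. If $X_n$ is bounded and determined by the end of round $n$, the martingale strong law gives $\langle X_n-E_nX_n\rangle_N\to0$ almost surely. In particular, for any bounded adapted process $G_n$,

$$\big\langle E_n[G_{n+1}-G_n]\big\rangle_N\to0\quad\text{almost surely.} \tag{B.1}$$

Let $R_n$ indicate a rejection in round $n$, and put $\sigma_n^2=\sigma_{i_n}^2(\theta_n)$. Taking $C$ large in the hypothesis ensures that perturbations are smaller than $\delta_0$ and that steps are smaller than one.

*Step 1: the weights.* Put $t=v\cdot\zeta_n$. Policy depends on $\zeta_n$ only through $t$, and $E[\zeta_n\mid t]=tv$. Hence $E_n[\zeta_n\psi(x_n,a_n)]=\kappa_nv$, where

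$$\kappa_n=E_n\big[t\,\Psi_{i_n}(\theta_n+\delta\xi_n,\delta t)\big]\ge\tfrac12\kappa\delta E[t^2]=\frac{\kappa\delta}{2k}.$$

The inequality uses the symmetry of $t$ and Assumption 3.3. The strong law now gives $o_n:=|\hat v_n-v|\to0$ almost surely. Terms of order $o_n$ vanish from all long-run averages below.

*Step 2: moments of the update.* Given the past and $(\xi_n,\zeta_n)$, the mean of $e_n$ is $M_{i_n}(\theta_n,\theta_n+\delta\xi_n,\delta\zeta_n)+O(\delta^2+o_n)$. Its second moment is $\sigma_n^2+O(\delta+o_n)$. Since $E\xi_n=0$, $E\xi_n\xi_n'=I$ and $E\xi_n\zeta_n'=0$, Taylor's theorem and (4.2) give

$$E_n[\xi_ne_n]=\delta\nabla W_{i_n}(\theta_n)+O(\delta^2+o_n).$$

Put $q_n=\epsilon/\max\{s_n,\epsilon\}\le1$ and $D_n=\theta_n^+-\theta_n=q_n\delta\xi_ne_n$. Then $|D_n|\le C\delta$, and

$$E_nD_n=\delta^2q_n\nabla W_{i_n}(\theta_n)+O(\delta^3+o_n),\qquad E_nD_nD_n'=\delta^2q_n^2\sigma_n^2I+O(\delta^3+o_n). \tag{B.2}$$

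*Step 3: frequency of rejection.* The function $\chi(\alpha)=\alpha(2-\alpha)$ is unchanged by reflection at one. By (B.2), $E_n[\chi(\alpha_n^+)-\chi(\alpha_n)]=O(\delta^2+o_n)$. A rejection replaces $\chi(\alpha_n^+)\le0$ by $\chi(\sqrt\delta)\ge\sqrt\delta$. Applying (B.1) to $\chi(\alpha_n)$ yields

$$\limsup_N\langle R\rangle_N\le C\delta^{3/2}. \tag{B.3}$$

*Step 4: the variance estimate.* Put $u_n=s_n-\sigma_n^2$, which is bounded. Then

$$u_{n+1}=(1-\sqrt\delta)u_n+\sqrt\delta\,(e_n^2-\sigma_n^2)-(\sigma_{n+1}^2-\sigma_n^2).$$

The last term is $O(\delta+R_n)$. Squaring and using Step 2,

$$E_nu_{n+1}^2\le(1-\sqrt\delta)u_n^2+C(\delta+o_n+E_nR_n).$$

By (B.1) and (B.3), $\limsup_N\langle u^2\rangle_N\le C\sqrt\delta$. Since $\sigma_n^2\ge\epsilon$, we have $|q_n-\epsilon/\sigma_n^2|\le|u_n|/\sigma_n^2$. The Cauchy–Schwarz inequality gives

$$\limsup_N\big\langle|q_n-\epsilon/\sigma_n^2|\big\rangle_N\le C\delta^{1/4}. \tag{B.4}$$

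*Step 5: occupation and entry.* For each $i$, apply Lemma A.1 with $h=\sigma_i^2\varphi_i/\epsilon^2$, and call the solution $g_i$. Define

$$I_i(\varphi)=\int_{\Theta_i}\varphi_i\,\sigma_i^2\,e^{2(W_i-W_0)/\epsilon}\,d\theta .$$

Let $G_n=g_{i_n}(\theta_n)$. Reflection does not change $g_i$, so

$$G_{n+1}-G_n=\big[g_{i_n}(\theta_n^+)-g_{i_n}(\theta_n)\big]-R_n\,g_{i_n}(\theta_n^+)+R_n\,g_{i_{n+1}}(\sqrt\delta,\beta_{n+1}).$$

We estimate the three terms in turn.

By Taylor's theorem and (B.2), the first has conditional mean

$$\delta^2\big(q_n\nabla W_{i_n}\cdot\nabla g_{i_n}+\tfrac12q_n^2\sigma_n^2\Delta g_{i_n}\big)(\theta_n)+O\big(\Lambda(\delta^{5/2}+o_n)\big).$$

Replacing $q_n$ by $\epsilon/\sigma_n^2$ turns the main term into $\delta^2\epsilon^2\sigma_n^{-2}Lg_{i_n}(\theta_n)=-\delta^2\varphi_{i_n}(\theta_n)$. By (B.4), this replacement costs at most $\Lambda\delta^{9/4}$ in the long-run average.

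The second term is at most $\Lambda\delta R_n$ in absolute value. Indeed, $g_i$ vanishes at $\alpha=0$, and at a rejection $|\alpha_n^+|\le C\delta$.

For the third term, average over the fresh uniform draw $\beta_{n+1}$. Taylor's theorem at $\alpha=0$ and (A.1) give

$$R_n\big[2\epsilon^{-2}\sqrt\delta\,I_{i_{n+1}}(\varphi)+O(\Lambda\delta)\big].$$

By (B.3), the errors of size $\Lambda\delta R_n$ contribute at most $\Lambda\delta^{5/2}$ to the long-run average.

Now define

$$A_N(\varphi)=\langle\varphi_{i_n}(\theta_n)\rangle_N,\qquad B_N(\varphi)=2\epsilon^{-2}\delta^{-3/2}\big\langle R_nI_{i_{n+1}}(\varphi)\big\rangle_N .$$

Apply (B.1) to $G_n$ and divide by $\delta^2$. Almost surely,

$$\limsup_N|A_N(\varphi)-B_N(\varphi)|\le\Lambda\delta^{1/4}. \tag{B.5}$$

*Step 6: normalization.* Since $A_N(1)=1$, (B.5) gives $\limsup_N|B_N(1)-1|\le\Lambda\delta^{1/4}$. This bound is below one when the constant in the theorem is large enough. Rejections therefore occur infinitely often.

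By (4.3), $B_N(\varphi)=B_N(1)\int\varphi\,d\mu_N$. Hence

$$\Big|A_N(\varphi)-\int\varphi\,d\mu_N\Big|\le|A_N(\varphi)-B_N(\varphi)|+|B_N(1)-1|,$$

and (B.5) completes the proof. □

## Appendix C. Proof of Theorem 4.3

Let $D=1+\sup_id_i$. The $W_i$ are uniformly Lipschitz, and the $\sigma_i^2$ are bounded above and below. Integrating over an $\epsilon$-neighborhood of a maximizer for the lower bound, we obtain

$$C^{-1}\epsilon^De^{V_i/\epsilon}\le I_i(1)\le Ce^{V_i/\epsilon}. \tag{C.1}$$

*Part (1).* Let $Z_N=\sum_j\nu_N(j)I_j(1)$. Jensen's inequality gives

$$\exp\Big\{-\frac2\epsilon\int(W-W_0)\,d\mu_N\Big\}\le\int e^{-2(W-W_0)/\epsilon}\,d\mu_N\le\frac C{Z_N}.$$

Using $Z_N\ge\nu_N(i)I_i(1)$ and (C.1),

$$\int W\,d\mu_N\ge W_i^*-\frac\epsilon2\log\frac1{\nu_N(i)}-C\epsilon\log\frac1\epsilon. \tag{C.2}$$

Theorem 4.2, applied to $\varphi_j=W_j/C$, transfers this bound to $\langle W_{i_n}(\theta_n)\rangle_N$ with limiting error $\Lambda\delta^{1/4}$.

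Next apply (4.1) to the reports $F^{i_n}_{\theta_n}$ and $f_n$. Both bounds are $O(\delta)$, because $M_{i_n}$ is Lipschitz and $\psi$ is bounded. The conditional expected payoff in round $n$ is therefore $W_{i_n}(\theta_n)+O(\delta)$. The martingale strong law proves the claim.

*Part (2).* The strong law along the rejection times bounds every $\underline\nu_i$ below by a fixed positive constant. By (C.1), for large $N$ the $\mu_N$-probability of model $i$ is $\exp\{(V_i-\max_jV_j+o(1))/\epsilon\}$.

Under the stated limit, $\Lambda\delta^{1/4}=o(e^{-Q/\epsilon})$ for every constant $Q$. Let $\varphi$ be the indicator of model $i$. Theorem 4.2 then gives the formula for $p_i$.

For this $\varphi$, the error in (B.5) is negligible relative to $A_N(\varphi)$. Also, $B_N(\varphi)$ equals $2\epsilon^{-2}\delta^{-3/2}I_i(1)$ times the number of selections of $i$ per round. Hence

$$T_i=2\epsilon^{-2}\delta^{-3/2}I_i(1)\,(1+o(1)),$$

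and (C.1) gives the formula for $T_i$.

Finally, (C.2) and Theorem 4.2 show that the nonnegative quantity $\max_jW_j^*-W_{i_n}(\theta_n)$ has a long-run average tending to zero. The last assertion follows from Markov's inequality. □

## Appendix D. Proofs of Propositions 5.1 and 5.2

*Proof of Proposition 5.1.* Choose $a_0,p\in\mathbb R^d$, $r\in\mathbb R$ and a symmetric positive definite matrix $H$. Consider the economy

$$c(a)=-\beta\cdot a-\tfrac12(a-a_0)'H^{-1}(a-a_0),\qquad y=\beta\cdot a+r+p\cdot(a-a_0),$$

with a bounded feasible set that never binds. The chosen policy is $a_0+H(b-\beta)$, and

$$W(b)=r+p'H(b-\beta)-\tfrac12(b-\beta)'H(b-\beta).$$

Write $g(a,y)=G(a,y-\beta\cdot a)$. In this economy,

$$\Gamma=g_0(a_0,\beta\cdot a_0+r)+\operatorname{tr}\big(H\,D_aG(a_0,r)\big)+p'H\,\partial_rG(a_0,r).$$

When $p=0$, $\beta$ is the unique optimum, so $\Gamma=0$ for every $H$. Letting $H\to0$ gives $g_0\equiv0$. Varying $H$ then shows that $D_aG$ is skew-symmetric everywhere.

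Next let the private shock choose with equal probability between $(a_0,r,p,I)$ and $(a_1,r_1,-p,I)$. Again $\beta$ is the unique optimum. Hence $p\cdot[\partial_rG(a_0,r)-\partial_rG(a_1,r_1)]=0$ for all choices, and $\partial_rG$ is a constant vector $\lambda$.

A smooth vector field with skew-symmetric Jacobian is affine. Indeed, $\partial_l\partial_mG_j$ is symmetric in $(l,m)$ and antisymmetric in $(m,j)$, and so vanishes. Consequently

$$g(a,y)=\lambda(y-\beta\cdot a)+Ja+\text{constant},\qquad J'=-J.$$

In any smooth economy, $E_b[a]$ is a continuous selection of subgradients of the convex function $b\mapsto E\max_a\{c+b\cdot a\}$. It is therefore the gradient of that function, and its Jacobian is symmetric. Thus $\operatorname{div}_b(JE_b[a])=0$. What remains is

$$\Gamma=\lambda\cdot\nabla_bE_b[y-\beta\cdot a]\big|_{b=\beta}.$$

This equals $\lambda\cdot\nabla W(\beta)$ by the proof of Proposition 4.1. □

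*Proof of Proposition 5.2.* Choose $s_1,s_2>0$ with $s_1w(s_1)<s_2w(s_2)$. Then choose $0<h_1<h_2$ such that

$$\frac{h_1}{s_1w(s_1)}>\frac{h_2}{s_2w(s_2)}.$$

Let $a\in[-2,2]$. Let $H$ be smooth, zero on $[-1/2,1/2]$ and nondecreasing in $|a|$ on each side, with $H(1)=h_1$ and $H(-1)=h_2$. Let $S$ be smooth and positive, equal to $s_1$ for $a\ge1/2$ and to $s_2$ for $a\le-1/2$.

For small $\eta>0$, take $v=1$, $c=-\eta a^2/2$, $\psi=a$, and

$$y=\eta a^2/2+\eta H(a)\pm\big[S(a)-\eta^2(H(a)-a^2/2)^2\big]^{1/2},$$

with equally likely signs. The benchmark is zero. The two models have no coefficients and forecast $\eta a$ and $-\eta a$. They induce the policies $a=\alpha$ and $a=-\alpha$. In both cases $W_i=\eta H(a)$ and $\sigma_i^2=S(a)$. Assumptions 3.1–3.3 hold, and model 2 is strictly better.

Fix $\epsilon$. Steps 1–4 of Appendix B hold with $q_n=\epsilon w(\max\{s_n,\epsilon\})$, with target value $\epsilon w(\sigma_n^2)$ in (B.4), and with constants that depend on $\epsilon$. The operator in Step 5 becomes

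$$\epsilon^2w(\sigma_i^2)^2\sigma_i^2\Big(\tfrac12g''+\epsilon^{-1}U_i'g'\Big),\qquad U_i(\alpha)=\int_0^\alpha\frac{W_i'}{\sigma_i^2\,w(\sigma_i^2)} .$$

The rest of that proof applies with $U_i$ in place of $W_i-W_0$, and with $1/(w(\sigma_i^2)^2\sigma_i^2)$ in place of the prefactor $\sigma_i^2$. As $\delta\to0$, the long-run density is therefore proportional to this prefactor times $e^{2U_i/\epsilon}$. Since $\max U_i=\eta h_i/(s_iw(s_i))$, model 1 is dominant as $\epsilon\to0$. □
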